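# State Probabilities of Sparse Belief Networks: An Inverse Ackermann Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Druzdzel (1994) argued that factorization gives the state probabilities of a model a characteristic lognormal shape, and that sparse graphs should show this shape best. This paper determines how much a bound on the number of parents can say about the list of state probabilities. Networks have $n$ binary variables, none hidden, and arbitrary tables. Lists are sorted and compared in total variation. At any fixed accuracy $\varepsilon\le0.99$, the number of parents per variable needed to reproduce *every* list of $2^n$ probabilities is $\alpha(n)+O(1)$, where $\alpha$ is the inverse Ackermann function. For lists confined to an exponentially small fraction of the states, two parents achieve error $O(1/\log n)$, and no fixed number of parents achieves a better order. If very small table entries are allowed, these two-parent networks can all be made to fit the same lognormal distribution. Finally, the worst-case error in relative entropy is found up to an additive constant for every fixed number of parents.

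## 1 INTRODUCTION

A reasoning scheme that examines only the most probable states of a model depends on how quickly their probabilities fall off. This is a property of the sorted list of state probabilities, which I will call the *profile* of the model. Druzdzel (1994) proposed that the profile can be predicted from the way a model is built. The probability of a state is a product of many factors, so the probability of an equiprobably chosen state should be nearly lognormal. He expected sparse graphs to give a better fit, and he used the fitted distribution to estimate the mass of the unlikely states. Castillo et al. (1995) found this estimate unreliable in experiments and replaced it with a generalized Pareto tail. Schwab et al. (2014) showed that hidden variables can produce another shape, Zipf's law.

How far can any result of this kind go? A statement about all sparse networks needs some profile that sparse networks cannot have. This paper asks when such a profile exists.

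The closest earlier result that I know concerns networks without arcs. Painsky et al. (2017) relabel the states of a distribution on $n$ bits to make the bits as independent as possible. They show that the remaining relative entropy is $\Theta(n)$ in the worst case. Bach and Jordan (2002) allow tree dependence, for linear transformations of continuous variables. I know of no earlier bounds for arbitrary relabelings and a given number of parents.

It turns out that in total variation every fixed bound on the number of parents excludes some profiles, once $n$ is large. A bound that exceeds the inverse Ackermann function by a constant, depending on the accuracy, excludes none. Among profiles confined to an exponentially small fraction of the states, even a bound of two parents excludes none in the limit.

Section 2 introduces the notation. Section 3.1 proves the inverse Ackermann threshold. Section 3.2 treats concentrated profiles. Section 3.3 finds the exact constant in the theorem of Painsky et al. and extends it to any number of parents. Section 3.4 returns to the lognormal fit. Section 4 gives a small example, and Section 5 discusses the scope of the results.

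## 2 PRELIMINARIES

### 2.1 PROBABILISTIC MODELS

A *network* is a directed acyclic graph on $n$ binary variables, with a table of conditional probabilities for each variable given its parents. I identify it with its joint distribution $Q$ on $\{0,1\}^n$. Its *in-degree* is the largest number of parents of a variable. Table entries may be any numbers in $[0,1]$. Changing each entry by at most $\eta$ changes $Q$ by at most $n\eta$ in total variation (TV), as one sees by coupling the variables one at a time.

The uniform distribution on states is $U$, and $\mathbb E$ always denotes expectation under $U$. The density of $Q$ is $g=2^nQ$. The symbols $\log$ and $\ln$ denote binary and natural logarithms.

### 2.2 STATE PROBABILITIES

Let $P$ and $Q$ have profiles $p_1\ge p_2\ge\cdots$ and $q_1\ge q_2\ge\cdots$. Their *distance* is

$$\delta(P,Q)=\frac12\sum_r|p_r-q_r|=\min_\pi \mathrm{TV}(P\circ\pi,Q),$$

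where $\pi$ ranges over permutations of the states. If $\delta(P,Q)\le\varepsilon$, then for every $K$ the masses covered by the $K$ most probable states of the two models differ by at most $\varepsilon$.

I will use a version of the partition of Birgé (1987b). Fix $M=2^b$ and $1\le N\le n-b$, and divide the ranks into consecutive *cells*:

- Ranks $1,\dots,M$ are the *initial* cells, each of size one.
- For $0\le e<N$, *level* $e$ consists of the ranks in $(M2^e,M2^{e+1}]$. It is cut into $M$ cells of size $2^e$.
- Any remaining ranks are cut into *final* cells of size $2^N$.

To *flatten* a profile is to replace it by its average on each cell.

**Lemma 1** *Flattening moves a profile by at most $1/(2M)$.*

*Proof.* Every rank $r$ in a cell $C=\{u,\dots,v\}$ with $u<v$ satisfies $|C|\le r/M$. The $\ell_1$ change on $C$ is therefore at most

$$|C|(p_u-p_v)\le\frac1M\sum_{r=u}^{v-1}r(p_r-p_{r+1}).$$

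Sum over the cells and use $\sum_r r(p_r-p_{r+1})=1$, where $p_{2^n+1}=0$. ∎

### 2.3 THE ACKERMANN HIERARCHY

Write $f^{(j)}$ for the $j$-fold iterate of $f$, and define

$$F_1(x)=2x,\qquad F_{k+1}(x)=F_k^{(x)}(x),\qquad \alpha(n)=\min\{k\ge1:F_k(2)\ge n\}.$$

Thus $F_2(x)=x2^x$, $F_3(2)=2048$, and $F_{k+1}(2)=F_k(F_k(2))$. For $x\ge2$, the value $F_k(x)$ increases in both arguments. Each $F_k$ maps powers of two to powers of two.

## 3 PROFILES OF SPARSE NETWORKS

### 3.1 ARBITRARY PROFILES

Let $d(n,\varepsilon)$ be the least $d$ such that every distribution on $\{0,1\}^n$ is within distance $\varepsilon$ of a network of in-degree at most $d$.

**Theorem 1** *For all $n\ge1$ and $0<\varepsilon\le0.99$,*

$$\alpha(n)-5\ \le\ d(n,\varepsilon)\ \le\ \alpha(n)+2\lceil\log(1/\varepsilon)\rceil+9 .$$

*Moreover:*

*(a) If $d\ge0$ and $n\ge F_{d+5}(2)$, some distribution has distance at least $1-4/F_{d+4}(2)$ from every network of in-degree at most $d$.*

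*(b) If $\varepsilon\ge2^{-n}$, then $d(n,\varepsilon)>(\log(1/\varepsilon)-20)/7$.*

#### 3.1.1 Construction

A flattened profile is a mixture of uniform distributions on disjoint sets whose sizes are powers of two. These sets will be represented by subcubes.

Say that a graph *realizes* a set $S$ of integers if, for every probability vector $(w_c)_{c\in S}$, some choice of tables gives the joint distribution $\sum_c w_c\,\mathrm{Unif}(C_c)$. Here the $C_c$ must be disjoint subcubes, and $C_c$ must fix exactly $c$ variables. Such a graph also realizes every nonempty subset of $S$. Intervals in this subsection are intervals of integers.

There are three building blocks.

*Counters.* A counter of length $T$ is a path $Z_1\to\cdots\to Z_T$. It represents a random value $j\in[0,T]$ by $j$ ones followed by zeros. Any distribution of $j$ is possible. With the convention $Z_0=1$, put $Z_i=0$ when $Z_{i-1}=0$, and otherwise put $Z_i=1$ with probability $\Pr(j\ge i\mid j\ge i-1)$. The indicator of any one value is a function of at most two counter variables.

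*Combs.* A $T$-comb is a counter of length $T$ in which each $Z_i$ has one additional child. The child is a fair coin if $Z_i=1$ and is zero otherwise. Counter value $j$ gives a subcube that fixes $2T-j$ variables. So a $T$-comb has $2T$ variables, has in-degree one, and realizes $[T,2T]$.

*Selection.* Suppose that disjoint graphs $G_1,\dots,G_J$ of in-degree at most $k$, where $k\ge1$, realize $S_1,\dots,S_J$. Add a counter of length $J$ with values in $[1,J]$, and add an indicator variable for each value. Make the $j$th indicator a parent of every variable of $G_j$. When that indicator is zero, let these variables be fair coins. The resulting graph has $2J$ new variables and in-degree at most $k+1$. It realizes $2J+\bigcup_jS_j$.

Selection among $J$ graphs costs only one parent, but it forces every subcube to fix $2J$ variables. Balancing these costs gives a recursion of the kind known from range queries (Alon & Schieber, 1987).

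**Lemma 2** *Let $k\ge1$, and let $x,y$ be powers of two with $2\le x<y\le F_k(x)$. Some graph of in-degree at most $k$, with at most $27(y-x)-11x$ variables, realizes $[8x,8y]$.*

*Proof.* For $k=1$ we have $y=2x$, and an $8x$-comb will do.

Assume the lemma for $k$, and let $F_k(x)<y\le F_{k+1}(x)$. Put $x_0=x$ and $x_{i+1}=\min\{y,F_k(x_i)\}$. This sequence first reaches $y$ after $j$ steps, where $2\le j\le x$. Apply selection to a $4x$-comb and to the $j$ graphs that realize the intervals $[8x_i,8x_{i+1}]$.

Here $2J=2(j+1)\le3x$. The result realizes $[4x+2J,8y+2J]$, which contains $[8x,8y]$. Its number of variables is at most

$$3x+8x+27(y-x)-11jx\le27(y-x)-11x.\qquad∎$$

**Lemma 3** *For $1\le N\le n$, there are a graph on $N$ variables, of in-degree at most $\alpha(n)$, and a partition of $[1,N]$ into at most $215$ sets, each realized by this graph.*

*Proof.* Any graph on $N$ variables realizes every singleton in $[0,N]$, using constants and fair coins. This settles $N\le215$.

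For larger $N$, let $y\ge4$ be the largest power of two not exceeding $N/54$. Put $T=8y$, so that $T>N/14$. Lemma 2, with $x=2$ and $k=\alpha(n)$, gives a graph on at most $N/2$ variables that realizes $[16,T]$. Add a disjoint $T$-comb, which has fewer than $N/2$ variables, and add isolated variables to reach $N$.

The whole graph realizes $[16,T]$, with fair coins outside the first part. For $0\le z\le N-2T$ it also realizes $[T+z,2T+z]$: use the comb, set $z$ other variables to zero, and make the rest fair. Thirteen such intervals cover $[T,N]$, and fifteen singletons cover $[1,15]$. Removing overlaps gives the partition. ∎

*Proof of the upper bound in Theorem 1.* Put $b=\lceil\log(1/\varepsilon)\rceil$, $M=2^b$ and $h=2b+9$. If $n\le h$, use a complete graph.

Otherwise put $N=n-h$ and flatten the profile. There are $2^h-M$ final cells. Discard the last $256M$ of them and renormalize. They form the least probable fraction $1/(2M)$ of the ranks, so their mass is at most $1/(2M)$. By Lemma 1, the total error is at most $1/M\le\varepsilon$.

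Now group the surviving cells into classes. For each set $S$ of Lemma 3 and each $i\le M$, one class consists of the $i$th cells of the levels $e$ with $N-e\in S$. Each initial cell and each surviving final cell is a class by itself. There are at most $216M+(2^h-257M)\le2^h$ classes. The graph of Lemma 3 can produce the conditional distribution on any one class, up to relabeling.

Connect the other $h$ variables completely, so that they can have any joint distribution. Assign a distinct configuration of them to each class, and give it the mass of that class. Make them parents of all $N$ variables in the graph of Lemma 3, and use the tables appropriate to the chosen class. This produces the modified profile exactly, with in-degree at most $\alpha(n)+h$. ∎

#### 3.1.2 Lower Bound

The hard distribution spreads its mass over disjoint sets of sizes $2^{n-D}$, for many widely separated values of $D$. To match one such set, a network must have total asymmetry roughly $D$ on many states. I show that bounded in-degree allows this for only a small share of suitably weighted values of $D$.

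A *term* is the indicator of a conjunction of literals on distinct variables. The empty conjunction is allowed. Let $\mathcal V_k$ consist of the nonnegative linear combinations of terms with fewer than $k$ literals, on any finite set of variables. In particular, $\mathcal V_0=\{0\}$. Call a positive integer $D$ a *$k$-scale* of $V$ if

$$U\big(k\sqrt D<V\le8D\big)\ge4^{-D}.$$

For a network $Q$, define the total asymmetry $V$ by

$$\beta_i=2Q(X_i=1\mid\text{parents of }X_i)-1,\qquad V=\sum_i\beta_i^2,$$

with the conditional probabilities read from the tables. This is a conditional analogue of the sum in the criterion of Kakutani (1948). If the in-degree is less than $k$, then $V\in\mathcal V_k$.

**Lemma 4** *Suppose that the integer $D\ge16k^2$, where $k\ge1$, is not a $k$-scale of the total asymmetry $V$. Then every set $S$ with $U(S)\le2^{-D}$ satisfies*

$$\mathbb E\big[1_S\min(g,2^D)\big]\le3e^{-D/5}.$$

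*Proof.* We have $g=\prod_i(1\pm\beta_i)$, where $X_i$ determines the $i$th sign. For $|\beta|\le1$,

$$\frac{\sqrt{1+\beta}+\sqrt{1-\beta}}2\le e^{-\beta^2/8},\qquad \frac{(1+\beta)^2+(1-\beta)^2}2\le e^{\beta^2}.$$

Averaging over the variables in reverse topological order gives

$$\mathbb E\big[\sqrt g\,e^{V/8}\big]\le1,\qquad \mathbb E\big[g^2e^{-V}\big]\le1. \tag{1}$$

Split the expectation in the lemma into three parts.

- Where $V\le k\sqrt D$, we have $V\le D/4$. By Cauchy–Schwarz and (1), this part is at most $2^{-D/2}e^{D/8}$.
- Where $V>8D$, use $\min(g,2^D)\le2^{D/2}\sqrt g$. By (1), this part is at most $2^{D/2}e^{-D}$.
- The remaining part is at most $2^D4^{-D}$, because $D$ is not a $k$-scale.

Each bound is at most $e^{-D/5}$. ∎

The next lemma uses the inequality of Finner (1992). Let $f_\tau$ be positive functions of independent variables, and let $a_\tau\ge0$. Suppose that, for each variable, the weights $a_\tau$ of the functions that use it sum to at most one. Then

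$$\mathbb E\prod_\tau f_\tau^{a_\tau}\le\prod_\tau(\mathbb Ef_\tau)^{a_\tau}. \tag{2}$$

This follows by applying Hölder's inequality to one variable at a time.

**Lemma 5** *Let $k\ge1$, and let $D\ge10k2^k$ be a $k$-scale of $V\in\mathcal V_k$. There is a set $B$ of at most $D^2$ variables such that the terms of $V$ using no variable of $B$ have total weight at most $D^2$.*

*Proof.* Write $V=\sum_\tau w_\tau\tau$. Choose $0\le a_\tau\le w_\tau$ to maximize $W=\sum_\tau a_\tau$, subject to the condition that the terms using any one variable have total $a$-weight at most one. Let $B$ consist of the variables for which this condition is tight. Then $|B|\le kW$. By maximality, $a_\tau=w_\tau$ for each term avoiding $B$, so these terms have total weight at most $W$.

Every term satisfies $\mathbb Ee^{-\tau}\le1-(1-e^{-1})2^{1-k}\le\exp(-2^{-k})$. By (2),

$$4^{-D}e^{-8D}\le\mathbb Ee^{-V}\le\mathbb E\prod_\tau(e^{-\tau})^{a_\tau}\le\exp(-2^{-k}W).$$

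Hence $kW\le10k2^kD\le D^2$. ∎

So once one scale has occurred, all much larger scales come from a limited number of functions with shorter terms. The weights that exploit this follow the idea of repeated averages in Banach space theory (Argyros et al., 1998). Define

$$R_0(x)=4^{x^2},\qquad R_k(x)=R_{k-1}^{(2x)}(x).$$

**Lemma 6** *Let $k\ge0$, and let $x\ge10k2^k$ be a positive integer. There is a probability distribution $\mu_{k,x}$ on the integers $D\ge x$ with $4^{D^2}\le R_k(x)$ that has the following property. For every $V\in\mathcal V_k$, the $k$-scales of $V$ have $\mu_{k,x}$-probability at most $1/x$.*

*Proof.* The zero function has no $0$-scales, so let $\mu_{0,x}$ be the point mass at $x$. For $k\ge1$, put $x_1=x$ and $x_{i+1}=R_{k-1}(x_i)$, and define

$$\mu_{k,x}=\frac1{2x}\sum_{i=1}^{2x}\mu_{k-1,x_i}.$$

Call the support of the $i$th summand the $i$th *block*. Each of its members $D$ satisfies $x_i\le D$ and $4^{D^2}\le x_{i+1}\le R_k(x)$. The blocks therefore come in increasing order and lie in the required range.

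Fix $V\in\mathcal V_k$. If no block contains a $k$-scale of $V$, we are done. Otherwise let $D$ be the least such scale, lying in block $i$, and take $B$ from Lemma 5.

For each assignment $\rho$ to $B$, form $V_\rho$ by deleting the terms that avoid $B$ and substituting $\rho$ into the others. Each of those others vanishes or loses a literal, so $V_\rho\in\mathcal V_{k-1}$. On the states that extend $\rho$,

$$V_\rho\le V\le V_\rho+D^2. \tag{3}$$

Let $D'$ be a $k$-scale of $V$ in a later block. Then $\sqrt{D'}\ge2^{D^2}\ge D^2$. For some $\rho$, the event $k\sqrt{D'}<V\le8D'$ has conditional probability at least $4^{-D'}$ given $\rho$. By (3), $D'$ is a $(k-1)$-scale of that $V_\rho$.

There are at most $2^{D^2}$ assignments $\rho$. By induction, each later summand gives the $k$-scales of $V$ probability at most

$$2^{D^2}/x_{i+1}\le2^{-D^2}\le1/(2x).$$

Earlier blocks contribute nothing, and block $i$ has weight $1/(2x)$. The total is at most $1/x$. ∎

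*Proof of Theorem 1(a) and of the lower bound.* First,

$$2R_k(x)\le F_{k+3}(2x)\qquad(x\ge1). \tag{4}$$

For $k=0$ this holds because $F_3(2x)\ge F_2(F_2(2x))\ge2^{4^x}\ge2\cdot4^{x^2}$. If it holds for $k-1$, then $2R_{k-1}^{(j)}(x)\le F_{k+2}^{(j)}(2x)$ for all $j$, and $j=2x$ gives (4).

Put $k=d+1$ and $x=F_{k+3}(2)/2$. Since $F_{j+1}(2)\ge4F_j(2)$ for $j\ge3$, we have $x\ge1024\cdot4^k$. This exceeds both $10k2^k$ and $16k^2$. Let $\mu=\mu_{k,x}$. By (4), every $D$ in its support satisfies

$$D\le F_{k+3}(2x)=F_{d+5}(2)\le n.$$

Choose disjoint sets $S_D$ of $2^{n-D}$ states, and let $P=\sum_D\mu(D)\,\mathrm{Unif}(S_D)$. Every relabeling of $P$ has this same form. For any such relabeling and any network $Q$ of in-degree at most $d$,

$$1-\mathrm{TV}(P,Q)=\sum_D\mathbb E\big[1_{S_D}\min(g,\mu(D)2^D)\big].$$

If $D$ is a $k$-scale of the total asymmetry of $Q$, bound its summand by $\mu(D)$. Otherwise use Lemma 4. By Lemma 6, the sum is at most

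$$\frac1x+3\sum_{D\ge x}e^{-D/5}\le\frac2x=\frac4{F_{d+4}(2)}.$$

This proves (a). If $\alpha(n)\ge6$, then (a) applies with $d=\alpha(n)-6$ and gives a distance greater than $0.99$. Hence $d(n,\varepsilon)\ge\alpha(n)-5$, which is trivial for smaller $\alpha(n)$. ∎

#### 3.1.3 Dependence on the Accuracy

Bonami's lemma states that a real polynomial $f$ of degree at most $m$ in uniform bits satisfies $\mathbb Ef^4\le9^m(\mathbb Ef^2)^2$ (O'Donnell, 2014, Chapter 9). By the Paley–Zygmund inequality, it follows that

$$U\big(|f|\ge\|f\|_2/2\big)\ge9^{1-m}/16. \tag{5}$$

*Proof of Theorem 1(b).* Let $d=d(n,\varepsilon)$, and suppose that $7d+20\le\log(1/\varepsilon)\le n$. Put $\theta=2^{-7d-17}$. Let $P$ be uniform outside a set $A$ with $U(A)=\theta$. After relabeling, some network $Q$ of in-degree at most $d$ has $\mathrm{TV}(P,Q)\le\theta/8$. Then $Q(A)\le\theta/8$, and so

$$U(g\le1/2)\ge3\theta/4. \tag{6}$$

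Also $\mathbb E|g-1|\le3\theta$. A zero table entry would make $g$ vanish with probability at least $2^{-d-1}>3\theta$. Thus all entries are positive, and $f=\ln g$ is a polynomial of degree at most $d+1$.

Put $t=49\cdot9^d\theta\le1/2$. Markov's inequality gives $U(|g-1|>t)<9^{-d}/16$. By (5), some state has both $|g-1|\le t$ and $|f|\ge\|f\|_2/2$. At that state $|f|\le2t$, so $\|f\|_2\le4t$. Therefore

$$U(g\le1/2)\le\frac{16t^2}{(\ln2)^2}\le80000\cdot81^d\,\theta^2<\frac{3\theta}4,$$

contradicting (6). ∎

### 3.2 CONCENTRATED PROFILES

The case of most interest for search is the one in which few states carry the mass. Call a distribution *$\gamma$-concentrated* if at most $2^{(1-\gamma)n}$ states have positive probability. If that many states cover only mass $1-\eta$, the upper bound below holds with $\eta$ added.

**Theorem 2** *Fix $0<\gamma<1$ and $d\ge2$. There are constants $C=C(\gamma)$ and $c=c(\gamma,d)>0$ such that, for all large $n$:*

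*(a) Every $\gamma$-concentrated distribution is within distance $C/\log n$ of a network in which each variable has at most two parents and at most $\lceil12/\gamma\rceil+3$ children.*

*(b) Some $\gamma$-concentrated distribution has distance at least $c/\log n$ from every network of in-degree at most $d$.*

At this accuracy a profile has on the order of $n\log n$ cells, while the network has only $O(n)$ table entries. The construction stores the missing information in the arcs. It shares small subnetworks, as in the circuit synthesis of Lupanov (1958).

*Proof of (a).* Put $L=\lceil12/\gamma\rceil$ and $T=\lceil(1-\gamma)n/L\rceil$. Let $M=2^b$ be the largest power of two with $M(L+2^L)\le\frac12\log n$. Flatten the profile with $N=n-b$. For $0\le t<T$, let *group* $t$ consist of levels $tL,\dots,tL+L-1$. These groups and the initial cells carry all the mass.

Let $u_t$ be the largest state probability in group $t$. In each group with $u_t>0$, round the state probabilities down to multiples of $u_t/(M2^L)$. The group has fewer than $M2^{(t+1)L}$ ranks, so it loses mass at most $2^{tL}u_t$.

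Each rank in $(M2^{tL-1},M2^{tL}]$ has probability at least $u_t$ before rounding, and these intervals are disjoint. The total loss is therefore at most $2/M$. After renormalizing, we are within $3/M=O(1/\log n)$ of the original profile.

The conditional distribution over the $LM$ cells of a group is now determined by a nonincreasing sequence of $LM$ integers between $0$ and $M2^L$. Call this sequence the *shape* of the group. There are at most $2^{LM+M2^L}\le\sqrt n$ shapes. Treat the initial cells as an extra group, numbered $-1$, with a shape of its own. The network has four parts.

1. A counter of length $T$ chooses the group $t$ and represents it by the value $t+1$. Each of $Z_2,\dots,Z_T$ has $L$ additional children, which are fair if it equals one and zero otherwise. This supplies $L\max(t,0)$ fair bits.
2. Each counter value has an indicator variable. For each shape that occurs, a chain of OR gates combines the indicators of the groups with that shape. This takes at most $2(T+1)$ variables in all.
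3. Each such shape has a counter of length $LM$, whose first variable copies the output of its OR chain. If the output is zero, the counter has value zero. Otherwise it chooses the position of a cell within the group, according to the shape.
4. For each $\ell=1,\dots,L-1$, an OR chain combines variable number $\ell M+1$ of all the shape counters. Its output has one child, which is fair if the output is one and zero otherwise.

When the chosen cell lies in level $tL+\ell$, part 4 supplies exactly $\ell$ fair bits. For an initial cell it supplies none. The chosen cell determines every variable other than the fair bits, and different cells give different counter values. Each cell thus becomes a separate subcube of the correct size and mass.

Every variable has at most two parents and $L+3$ children. The number of variables used is at most

$$(T-1)L+3T+O(\sqrt n\log n)\le(1-\gamma/2)n.$$

Make the remaining variables isolated and equal to zero. ∎

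*Proof of (b).* I compare the number of networks with a packing of monotone profiles, of the kind used by Birgé (1987a).

Rounding table entries to multiples of $n^{-2}$ moves a network by at most $1/n$. The number of rounded networks of in-degree at most $d$ is at most

$$\big((n+1)^d(n^2+1)^{2^d}\big)^n\le2^{C_dn\log n}$$

for a constant $C_d$. Put $m=\lfloor(1-\gamma)n/2\rfloor$. Choose a power of two $M=\Theta(\log n)$ such that $K=mM>6C_dn\log n$.

For each $z\in\{0,1\}^{m\times M}$ with exactly $K/2$ ones, define weights on the ranks. Initial ranks have weight $2M$. For $0\le e<m$ and $1\le i\le M$, each rank in the $i$th cell of level $e$ has weight $2^{-e}(2M-i+z_{e,i})$. All other ranks have weight zero.

These weights are nonincreasing. Their sum is independent of $z$ and is at most $2M^2(m+1)$. After normalization they form a profile with $M2^m$ positive entries, which is $\gamma$-concentrated for large $n$.

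Greedy selection gives at least

$$\binom K{K/2}\Big/\sum_{i<K/4}\binom Ki\ \ge\ 2^{K/6}$$

strings $z$ at pairwise Hamming distance at least $K/4$. Their profiles have pairwise distance at least $K/(16M^2(m+1))\ge1/(32M)$.

If each were within $\varepsilon$ of a network, two of them would be within $\varepsilon+1/n$ of the same rounded network. Hence $\varepsilon\ge1/(64M)-1/n$. ∎

### 3.3 APPROXIMATION IN RELATIVE ENTROPY

Relative entropy charges heavily for the states that an approximation neglects, and the answer changes accordingly. Define

$$\kappa_d(n)=\max_P\min_{\pi,Q}\mathrm{KL}(P\circ\pi\,\|\,Q),$$

where $Q$ ranges over networks of in-degree at most $d$ and KL is measured in bits. Let $s_d\in(0,1/2)$ be the unique solution of $(1-s)^{2^{d+1}-1}=4s$, and put $c_d=-\log(1-s_d)$.

**Theorem 3** *For all $d\ge0$ and $n\ge1$,*

$$c_dn-1\le\kappa_d(n)\le c_dn+2^{d+1}c_d+1.$$

*A single network, independent of $P$, achieves the upper bound.*

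For independent bits the constant is $c_0=\log(5/4)\approx0.322$. The proof of Painsky et al. (2017, Theorem 1) places it between about $0.317$ and $1$.

*Proof.* The convex functions

$$A(s)=-\log(1-s),\qquad B(s)=-2^{-d-1}\log\big(4s(1-s)\big)$$

both equal $c_d$ at $s_d$, where their derivatives have opposite signs. Hence, for some $\lambda\in(0,1)$, the minimum of $(1-\lambda)A+\lambda B$ is $c_d$.

For the lower bound, let $P$ mix a point mass at a state $\omega$, with weight $1-\lambda$, and $U$, with weight $\lambda$. Relabeling only changes $\omega$. The entropy of $P$ is at most $\lambda n+1$.

Consider one variable of $Q$, and let $1-s$ be the entry of its table that $\omega$ uses. Under $U$, each row of the table has average logarithmic loss at least one bit. The row used by $\omega$ has loss $1+2^dB(s)$, and it occurs with probability at least $2^{-d}$. The variable therefore contributes at least

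$$(1-\lambda)A(s)+\lambda(1+B(s))\ge\lambda+c_d$$

to the cross-entropy. Summing and subtracting the entropy gives $c_dn-1$.

For the upper bound, let $X_i=1$ with probability $s_d$ when the preceding $\min(d,i-1)$ variables are all zero, and let $X_i$ be fair otherwise. Average $-\log Q$ over the subcube in which the first $n-e$ variables are zero. Each fixed variable contributes $c_d$, and the $j$th free variable contributes $1+2^{d-\min(j-1,d)}c_d$. The average is at most $e+c_dn+2^{d+1}c_d$.

Taking $e=\lceil\log r\rceil$, we see that the average over the $r$ most probable states of $Q$ is at most $\log r+1+c_dn+2^{d+1}c_d$.

Now relabel any $P$ so that it orders the states as $Q$ does. It is then a mixture of the uniform distributions on the first $r$ states, with weights $w_r=r(p_r-p_{r+1})$. By concavity its entropy is at least $\sum_rw_r\log r$. Subtracting this from the cross-entropy gives the upper bound. ∎

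### 3.4 CONSEQUENCES FOR THE LOGNORMAL FIT

Druzdzel's estimate of the neglected mass depends on the network only through the two parameters of the fitted lognormal distribution. Without a restriction on the tables, no such estimate can be valid, even when the graph is sparse and the fit is good. Let $\Phi$ be the standard normal distribution function.

**Corollary** *Fix $0<\gamma<1$. For large $n$ there are $\xi$ and $\phi>0$, depending only on $n$ and $\gamma$, with the following property. Every $\gamma$-concentrated distribution is within distance $O(1/\log n)$ of a network $Q$ that has positive tables, obeys the degree bounds of Theorem 2(a), and satisfies*

$$\sup_t\big|U(\ln Q\le\xi+\phi t)-\Phi(t)\big|=O(n^{-1/2}).$$

*Proof.* Take $m=\lfloor\gamma n/2\rfloor$ of the isolated variables in the construction for Theorem 2(a), and give each of them odds $e^{-n^2}$ of being one. Clip all other table entries to $[n^{-2},1-n^{-2}]$. This moves the network by at most $1/n$.

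Under $U$, the number $Y$ of ones among the chosen variables is binomial with parameters $m$ and $1/2$. Moreover, $|\ln Q+n^2Y|\le2n\ln n\le n^2$. Put $\xi=-n^2m/2$ and $\phi=n^2\sqrt m/2$. Then $(\ln Q-\xi)/\phi$ differs from $(m-2Y)/\sqrt m$ by at most $2/\sqrt m$, and the Berry–Esseen theorem applies. ∎

The same lognormal distribution thus fits a network in which one state carries nearly all the mass and a network in which covering half the mass takes exponentially many states.

## 4 EXAMPLE: ZIPF'S LAW

The simplest building block already departs from the lognormal picture at a practical size. Take a $19$-comb whose counter is uniform on $\{0,\dots,19\}$. It is a tree with $38$ variables, the number that Druzdzel reports for the ALARM model.

For each $j=0,\dots,19$, there are $2^j$ states of probability $2^{-j}/20$. The state of rank $r<2^{20}$ therefore has probability between $1/(20r)$ and $2/(20r)$. This is Zipf's law up to a factor of two.

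Fewer than four states in a million carry all the mass, so the model is highly concentrated. Yet its contribution function has no peak: each of twenty equally spaced values of $\log p$ contributes exactly $0.05$. Covering half the mass takes $1{,}023$ states, and covering $0.9$ of it takes $262{,}143$.

## 5 CONCLUSION

At fixed accuracy in total variation, a bound on the number of parents restricts the state probabilities of a binary network up to the threshold $\alpha(n)+O(1)$, and not beyond it. Since $\alpha(n)\le4$ for any model that can be written down, the lower bound matters only asymptotically. It shows that no constant can replace $\alpha(n)$. For exponentially concentrated profiles, two parents already give the best order of approximation that any fixed number can give.

These results concern arbitrary tables. The constructions for Theorems 1 and 2 use deterministic and fair rows, and the corollary uses extremely small entries. They do not contradict Druzdzel's expectation for models whose entries are asymmetric and lie in a moderate range. They show that a general law for the probability mass needs assumptions of that kind, in addition to sparsity.

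Two questions remain open. One is the best coefficient of $\log(1/\varepsilon)$ in Theorem 1, which lies between $1/7$ and $2$. The other is whether networks with one parent per variable can approximate every $\gamma$-concentrated profile with vanishing error.
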